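# Broadcast Spreading over Random Networks with Phase-Type Transmissions: When an Extinction Phase Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the susceptible-infected-susceptible (SIS) model of Ogura and Preciado, each transmission reaches all neighbors of the sender at once. Spectral stability conditions for this model become empty on large networks with unbounded degrees. We determine when the stochastic process nevertheless has an extinction phase, on Galton–Watson trees and on configuration networks. Transmissions are phase-type, and the offspring number $\xi$ has finite mean greater than one. The recovery time either has all moments finite and satisfies a non-concentration condition, or has a regularly varying tail of index $-\alpha$ with $\alpha>1$. Let $m(k)$ be the expected maximum of $k$ recovery times. We prove that an extinction phase exists if and only if $E[\exp(\xi^\varepsilon+\varepsilon m(\xi))]<\infty$ for some $\varepsilon>0$. Otherwise, at every positive transmission rate, the infection survives with positive probability on the tree and lasts exponentially long on the fully infected network. In particular, replacing a Pareto recovery law by any phase-type fit can create an extinction phase that the original process does not have.

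## I. Introduction

A basic question about a spreading process is whether it can be stopped by lowering the transmission rate to a level that does not depend on the size of the network. Ogura and Preciado [1] studied extinction for an SIS model with non-exponential times. When one of the transmission and recovery laws is phase-type and the other exponential, they justified, under irreducibility assumptions, the spectral conditions proposed in [2]. These conditions are only sufficient. If the degrees are unbounded, the spectral radius diverges and no fixed positive rate satisfies them.

For the ordinary contact process, which has exponential times and independent edges, the question is settled on sparse random networks. Following Chatterjee and Durrett [3], Huang and Durrett [4] and Bhamidi, Nam, Nguyen and Sly [5] proved that an extinction phase exists exactly when the degrees have an exponential moment.

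The model of [1] differs from the contact process even for exponential times. Its clocks belong to nodes, so each transmission is a *broadcast*, like a post on a social platform. With exponential times it is dual to the threshold-one contact process [6]. Cota, Mata and Ferreira [7] reported a positive threshold for it in simulations on power-law networks with exponent above three. On the other hand, He, Dhara and Mukherjee [8] proved survival for time $\exp(n^{1-\delta})$, at every rate, for the SIRS process on power-law networks. Their Remark 4 on a threshold variant yields the same bound for exponential broadcasts, by comparison and duality. We know of no earlier necessary and sufficient condition for the broadcast model.

In this paper we give such a condition for phase-type transmissions and for a class of recovery laws that includes all phase-type, Weibull and lognormal laws, and Pareto laws with finite mean. The recovery law enters through its expected maxima. The main tool is a bound on the first common renewal of many renewal sets that is linear in the time scale of each one. The SIS process is not monotone in general, so we compare it with two different monotone processes.

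Several ideas are borrowed. The recursion over subtrees with a permanently infected parent follows [5]. The staged search for a common renewal comes from renewal coupling [10], and our norm is built on a bound of Lai and Robbins [11]. Nested and connected stars were used to sustain SIRS processes in [8], [9]. We also use the contour method for oriented percolation [12] and depth-first search for long paths [13].

Section II gives the model and the main theorem. Sections III and IV prove its two halves, and Section V gives examples.

### A. Mathematical Preliminaries

Positive constants $c,C$ may change from line to line. A *gauge* is a function $\mu$ on $[0,\infty)$ with $\mu(0)=0$ and $\mu(1)=1$ such that, for some $p\ge2$,
$$\lambda^{1/p}\le \mu(\lambda y)/\mu(y)\le\lambda^{1-1/p}\qquad(\lambda\ge1,\ y>0).$$
By Karamata's representation theorem [14], a positive nondecreasing function on $[1,\infty)$ that is regularly varying with index in $(0,1)$ lies within constant factors of a gauge.

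For a random variable $X\ge0$, set
$$\|X\|=\sup_{y\ge1}\frac1{\mu(y)}\inf_{h\ge0}\big(h+yE(X-h)^+\big).$$
This functional is monotone, homogeneous and subadditive. Taking $y=1$ gives $EX\le\|X\|$. Taking $h\in\{0,1\}$ gives $\|1_{\mathcal A}\|\le P(\mathcal A)^{1/p}$. If $\Gamma$ is geometric with success probability $q$, taking $h=\lceil q^{-1}\log y\rceil$ gives $\|\Gamma\|\le C/q$.

**Lemma 1.1.** If $\|X\|\le\ell$, then $E[X1_{\mathcal A}]\le\ell P(\mathcal A)^{1/p}$ for every event $\mathcal A$, and
$$E\big(X-\ell\mu(y)/\lambda\big)^+\le\max(\lambda^{p-1},\lambda^{1/p})\,\ell\mu(y)/y\qquad(y,\lambda>0).$$

*Proof.* With $x=P(\mathcal A)$, we have $E[X1_{\mathcal A}]\le\inf_h(hx+E(X-h)^+)\le\ell x\mu(1/x)\le\ell x^{1/p}$.

For the second claim, first let $\lambda=1$. If $y\ge1$, the minimizing $h$ satisfies $h\le\ell\mu(y)$ and $E(X-h)^+\le\ell\mu(y)/y$. If $y<1$, then $EX\le\ell\le\ell\mu(y)/y$. For general $\lambda$, apply this at the point $y'$ with $\mu(y')=\mu(y)/\lambda$. We have $y/y'\le\lambda^p$ if $\lambda\ge1$, and $y/y'\le\lambda^{p/(p-1)}$ otherwise. ∎

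The next lemma bounds a random sum whose length may depend on its terms.

**Lemma 1.2.** Let $Y_n\ge0$ be adapted to $(\mathcal F_n)$, and let $N$ be a stopping time with $P(N>n+3\mid\mathcal F_n)\le1-q$ for all $n$. Suppose that
$$E\sum_{n=1}^Nf(Y_n)\le\sum_ia_iEf(X_i)$$
for every nondecreasing $f$ with $f(0)=0$. Then, for $0<\kappa\le1$ and with $C=C(p)$,
$$\Big\|\sum_{n=1}^NY_n\Big\|\le\frac{2\kappa}q\max_i\|X_i\|+C\kappa^{1-p}\sum_ia_i\|X_i\|.$$

*Proof.* Fix $y\ge1$. Put $h=\kappa\mu(y)\max_i\|X_i\|$ and $W_n=(1+q(N-n))^2$. Since $\sum_{n\le N}1/W_n\le2/q$,
$$\Big(\sum_{n\le N}Y_n-2h/q\Big)^+\le\sum_{n\le N}(Y_n-h/W_n)^+.$$
Given $\mathcal F_n$, on $\{N\ge n\}$, the variable $W_n$ is stochastically smaller than $W=(1+3q\Gamma)^2$. The moments of $W$ are bounded uniformly in $q$. Apply the hypothesis to $f(x)=E(x-h/W)^+$, and then Lemma 1.1 with $\lambda=W/\kappa$. The right side then has mean at most $\kappa^{1-p}E[W^{p-1}]\sum_ia_i\|X_i\|\mu(y)/y$. The claim follows from the definition of the norm. ∎

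## II. SIS Model with Phase-Type Broadcasts and General Recovery Times

Fix a law for the recovery time $R>0$ and a phase-type distribution $(\phi,S)$. The latter is the absorption time of a finite Markov chain with initial law $\phi$ and subgenerator $S$. We normalize the exit rates, which are the entries of $-S\mathbf 1$, to be at most one.

**Definition 2.1** ([1]). The SIS process with rate $\beta>0$ obeys the following rules.

- D1) Each infection of a node lasts for an independent copy of $R$.
- D2) Each infection starts an independent renewal clock with inter-renewal law $(\phi,\beta S)$. At each renewal during the infection the node broadcasts. Its susceptible neighbors become infected, and its infected neighbors are unaffected.
- D3) The nodes of a given set, called seeds, begin an infection at time $0$.

Let $\tau$ be the extinction time. Put $m(k)=E\max(R_1,\dots,R_k)$ for independent copies $R_i$ of $R$, and $m(0)=0$.

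The network $\mathcal G_n$ is the configuration model on $n$ nodes with independent degrees distributed as $D$. Half-edges are paired uniformly, one being added if their number is odd. Loops and repeated edges have no effect on the process. Let $P(\xi=k-1)=kP(D=k)/ED$, and let $\mathcal T$ be the Galton–Watson tree with offspring law $\xi$. Throughout, $\nu=E\xi\in(1,\infty)$.

The survival results use the following non-concentration condition. For some $a>0$,
$$P(R>3a)>0,\qquad\inf_{s\ge0:\,P(R>s)>0}P\big(R\notin(s+a,s+3a]\,\big|\,R>s\big)>0.\tag{1}$$
It holds whenever $P(R>s+3a\mid R>s)$ is bounded below. This covers phase-type, lognormal and regularly varying laws, and Weibull laws of shape at most one. It also holds for Weibull laws of larger shape, since then $P(R\le s+a\mid R>s)\ge P(R\le a)$.

**Assumption 2.2.** $R$ has all moments finite and satisfies (1).

**Assumption 2.3.** $P(R>t)$ is regularly varying with index $-\alpha$, where $\alpha>1$.

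**Theorem 2.4.** Let Assumption 2.2 or 2.3 hold, and consider the condition
$$E\big[\exp\big(\xi^\varepsilon+\varepsilon\,m(\xi)\big)\big]<\infty\quad\text{for some }\varepsilon>0.\tag{2}$$

1. If (2) holds, there is $\beta_0>0$ such that the following is true for all $\beta<\beta_0$. On $\mathcal T$ seeded at the root, $E\tau<\infty$, where the mean includes the randomness of the tree. On $\mathcal G_n$ with any seeds, $P(\tau\le n^2)\to1$.
2. If (2) fails, the following is true for all $\beta>0$. On almost every infinite $\mathcal T$ seeded at the root, $\tau=\infty$ with positive probability. On $\mathcal G_n$ with all nodes seeded, $P(\tau\ge e^{cn})\to1$ for some $c=c(\beta)>0$.

The proof is completed at the end of Section IV.

### A. Monotone Renewal Sets

Let $(\omega_n)$ be i.i.d. noise. Suppose that one rule, applied to $(\omega_n)_{n\ge r}$, produces for each integer $r$ a set $Z^{(r)}\subset\{r,r+1,\dots\}$ containing $r$. Membership of $s$ must be decided by $\omega_r,\dots,\omega_{s-1}$. We call $Z=Z^{(0)}$ a *monotone renewal set* if, for $r\le s$,
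$$Z^{(r)}\cap[s,\infty)\subset Z^{(s)},\quad\text{with equality if }s\in Z^{(r)}.$$
Its gaps are then i.i.d. copies of a variable $B\ge1$, which we assume to have finite norm.

For an integer *window* $t\ge0$, put $g=\inf_{s\ge0}P(Z\cap[s-t,s]\ne\emptyset)$. Comparing $Z^{(0)}$ with $Z^{(1)}$ shows that this probability is nonincreasing in $s$. Its Cesàro limit is given by the renewal-reward theorem, so
$$g=E\min(B,t+1)/EB.\tag{3}$$

Now take finitely many independent monotone renewal sets $Z_i$, with gaps $B_i$, windows $t_i$ and constants $g_i$. Put $q_i=\prod_{j\ne i}g_j$. A time $s$ is *good* if every $Z_i$ meets $[s-t_i,s]$.

**Lemma 2.5.** For an integer $r\ge0$, let $\sigma$ be the first good time greater than $r$, and let $N_i=|Z_i\cap[0,\sigma)|$.

(a) $EN_i\le(r+1)/q_i$.

(b) Let $r$ be random and $\mathcal A$ an event, jointly independent of the noise. For $0<\kappa\le1$,
$$\|(\sigma-r-1)1_{\mathcal A}\|\le C(p)\big(\kappa+\kappa^{1-p}E[(r+1)1_{\mathcal A}]\big)\sum_i\|B_i\|/q_i.$$

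*Proof.* (a) List $Z_i$ as $0=z_0<z_1<\cdots$. Let $I$ be the least index such that $z_I$ is good and exceeds $r$. Then $N_i\le I$.

Fix $n$. Count the indices $j\le n$ such that $z_j$ is good, while no $z_l>z_j+r$ with $l\le n$ is good. There are at most $r+1$ of them. By independence, $z_j$ is good with probability at least $q_i$. Restarting all sets at $z_j$ leaves $Z_i$ unchanged, can only add later good times, and gives a copy of the system independent of the past. Hence $j$ is counted with probability at least $q_iP(I>n-j)$. Sum over $j$ and let $n\to\infty$.

(b) Choose $i^*$ maximizing $q_i$, and write $q=q_{i^*}$. Let $z_i(s)$ be the first point of $Z_i$ in $[s,\infty)$. Define
$$s_0=r+1,\qquad s_{2l+1}=\max_iz_i(s_{2l}),\qquad s_{2l+2}=z_{i^*}(s_{2l+1}).$$
For $i\ne i^*$, the noise of $Z_i$ after $z_i(s_{2l})$ is not used in defining $s_{2l+2}$. Therefore, given the past at $s_{2l}$, the time $s_{2l+2}$ is good with probability at least $q$.

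Let $N$ be the first $n$ with $s_n\ge\sigma$, and put $Y_n=(s_n-s_{n-1})1_{\mathcal A}$. Then $N$ satisfies the hypothesis of Lemma 1.2. If $n\le N$ and $Y_n>0$, the interval $[s_{n-1},s_n]$ is the final part of one of the first $N_i$ gaps of some $Z_i$. Different $n$ give different gaps. Wald's identity and (a) yield
$$E\sum_{n\le N}f(Y_n)\le\sum_iq_i^{-1}E[(r+1)1_{\mathcal A}]\,Ef(B_i).$$
Apply Lemma 1.2, noting that $\max_i\|B_i\|/q\le\sum_i\|B_i\|/q_i$. ∎

## III. Networks with an Extinction Phase

In this section the recovery law is arbitrary, except that there are a gauge $\mu$ and an $\varepsilon>0$ with
$$m(k)=O(\mu(k)),\qquad Ee^{\varepsilon\mu(\xi)}<\infty.\tag{4}$$
Choose the time unit so that $P(R\le1)>0$, and let $\beta\le1$.

We first construct a dominating process. Give each node a Poisson process of *marks* of rate $\beta$. The broadcast intensity is at most $\beta$, so the broadcasts can be obtained by thinning the marks.

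For each node $v$ and integer $n$, take an independent list $R_1,R_2,\dots$, used in order by the infections of $v$ that begin in $[n,n+1)$. At most $J$ entries are used, where $J$ is the first index with $R_1+\dots+R_J\ge1$. Put $L_{v,n}=\lceil\max_{j\le J}R_j\rceil$. These are i.i.d. copies of a variable $L$ with $P(L=1)>0$.

The *on-process* has the following rules:

- Seeds are *hit* at time $0$.
- A node $v$ hit at $s\in[n,n+1)$ is *on* during $[s,n+1+L_{v,n})$.
- A node that is on hits all its neighbors at each of its marks.

By induction over events, every infected node is on. The on-process is increasing in the graph, and it is the union of the on-processes of the individual seeds. It does not explode on $\mathcal T$, since the expected number of nodes of depth $d$ reached by time $s$ is at most $(\nu\beta s)^d/d!$.

Define a monotone renewal set by
$$C_v^{(r)}=\{r\}\cup\{z>r:\ L_{v,z-1}=1,\ \ n+L_{v,n}\le z-1\text{ for }r\le n\le z-2\}.$$
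If $r<z\in C_v^{(r)}$, and $v$ is hit neither before $r$ nor in $[z-1,z]$, then $v$ is off at time $z$. Let $\rho$ be the first gap of $C_v$. Its law does not depend on $\beta$.

**Lemma 3.1.** $\|\rho\|<\infty$.

*Proof.* Take $h=2m(k)$. Then $P(\max_{i\le k}R_i\le h)\ge1/2$, so
$$m(k)\ge E(\max_{i\le k}R_i-h)^+\ge\tfrac k2E(R-h)^+.$$
Thus $\|R\|<\infty$ by (4). Wald's identity gives $\|L\|\le1+E[J]\,\|R\|<\infty$. In particular, $\pi=P(L=1)\prod_{i\ge1}P(L\le i)$ is positive. Every $z\ge0$ lies in $C_v$ with probability at least $\pi$, so $E\rho\le1/\pi$.

Set $s_0=0$, $s_1=1$, and $s_{j+1}=1+\max_{0\le n<s_j}(n+L_{v,n})$ for $j\ge1$. Given the noise before $s_j$, we have $s_{j+1}\in C_v$ with probability at least $\pi$. For $j\ge1$,
$$s_{j+1}-s_j\le Y_j:=\max\{L_{v,n}:s_{j-1}\le n<s_j\}.$$
Let $N$ be the first $j$ with $s_j\ge\rho$. Then $\rho\le1+\sum_{j<N}Y_j$, and
$$E\sum_{j<N}f(Y_j)\le E\sum_{n<\rho}f(L_{v,n})=E[\rho]\,Ef(L).$$
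Apply Lemma 1.2 to the variables $Y_j1_{\{j<N\}}$. ∎

Put $Q=p^2$, and let $K\ge1$ be a constant to be chosen.

**Lemma 3.2.** A monotone renewal set with gap $B$ and window $t=\lceil K\mu(k)\rceil$, where $k\ge1$, satisfies
$$g^{-Q}\le1+C(p)\,\|B\|^QK^{-1/p}\mu(k)/k.$$

*Proof.* Let $\ell=\|B\|\ge1$. By (3), $1/g\le1+\zeta$, where $\zeta=E(B-t)^+/E\min(B,t)$. Lemma 1.1 with $\lambda=\ell/K$ gives $\zeta\le\ell^pK^{-1/p}\mu(k)/k$. With $x=P(B>t)$, it also gives
$$\zeta\le\ell x^{1/p}/\max(1,tx)\le\ell t^{-1/p}.$$
Hence $\zeta^Q\le\ell^QK^{-p}/k$. Finally, $(1+\zeta)^Q\le1+C(\zeta+\zeta^Q)$. ∎

Let $T_v$ be a finite tree rooted at $v$. Hold $v$ on from time $r$, starting with all other nodes off. Let $Z_v^{(r)}$ consist of $r$ and of those $z>r$ in $C_v^{(r)}$ for which no node other than $v$ is on during $[z-1,z]$. This is a monotone renewal set, and we denote its first gap by $B_v$. Let $e_v(d)$ be the probability that some node $d$ generations below $v$ is hit before time $B_v$, with $e_v(0)=1$.

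Suppose that $v$ has $k$ children, and put $t=\lceil K\mu(k)\rceil$. We attach to $v$ the following independent monotone renewal sets:

- $C_v$, with window $0$;
- $M_v=\{s\ge0:v\text{ has no mark in }[\max(0,s-t-2),s)\}$, with window $0$;
- for each child $u$, the set $1+Z_u^{(-1)}$, with window $t$ and constant $g_u$.

The constant of $M_v$ is $e^{-\beta(t+2)}$. Its gap is at most $t+2$ times a geometric variable with that success probability, so its norm is at most $C(t+2)e^{\beta t}$.

These sets have the following property, provided that $T_u$ contains no seed and is joined to the rest of the graph only by the edge $uv$:
$$\text{if }s\ge1\text{ is good, then all of }T_u\text{ is off during }[s-1,s].\tag{5}$$
Indeed, $Z_u^{(-1)}$ has a point $z\in[s-t-1,s-1]$, and $v$ does not hit $u$ during $[z-1,s]$. If $z=-1$, then $T_u$ has never been hit. Otherwise, comparison with the process in which $u$ is held on shows that the descendants of $u$ are off during $[z-1,z]$. So $u$ is not hit in that interval and is off at $z$. In both cases $T_u$ stays off until $s$.

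Define $\delta=E[\rho\min(1,\beta\rho)]$. By dominated convergence, $\delta\to0$ as $\beta\to0$.

**Proposition 3.3.** There are $K,M_0,C_1$ and $\beta_1>0$ with the following property. If $\beta<\beta_1$ and $T_v$ is the Galton–Watson tree truncated at any depth, then
$$E\|B_v\|^Q\le M_0,\qquad E\,e_v(d)\le(C_1\delta)^d.$$
Here $\|B_v\|$ and $e_v(d)$ are computed given the tree.

*Proof.* First fix the tree. Let $\mathcal A$ be the event that $v$ has a mark before $\rho$. Then $E[\rho1_{\mathcal A}]\le\delta$, and $B_v=\rho$ outside $\mathcal A$.

Replace the noise of $v$ before time $\rho$ by an independent copy. Since $\rho$ is a stopping time, the new noise has the original law and is independent of $(\rho,\mathcal A)$. Put $r=\rho+t+1$, and let $\sigma$ be the first time after $r$ that is good for the new noise. It is also good for the original noise, because $\rho\in C_v$ and $\sigma-t-2\ge\rho$. By (5), $\sigma\in Z_v$. Therefore
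$$B_v\le\rho+(t+2)1_{\mathcal A}+(\sigma-r-1)1_{\mathcal A}.$$
Since $E[(r+1)1_{\mathcal A}]\le(t+3)\delta$, Lemma 2.5(b) with $\kappa=\delta^{1/p}\le1$ gives
$$\|B_v\|\le\|\rho\|+C\delta^{1/p}(t+3)^2e^{\beta t}\Big(\prod_ug_u^{-1}+\sum_u\|B_u\|\prod_{u'\ne u}g_{u'}^{-1}\Big).\tag{6}$$

A hit in $T_u$ before $B_v$ requires $\mathcal A$. By (5) it occurs before $\sigma-1$, hence during one of the first $N_u$ gaps of $Z_u^{(-1)}$. Wald's identity and Lemma 2.5(a) give
$$e_v(d)\le C\delta(t+3)e^{\beta t}\sum_ue_u(d-1)\prod_{u'\ne u}g_{u'}^{-1}.\tag{7}$$

Each child occurs exactly once in each product in (6) and (7). This allows us to average over the independent subtrees.

Put $M_0=2^Q\|\rho\|^Q+1$, and use induction on the depth. At depth zero, $B_v=\rho$. If the children satisfy the first bound, then Lemma 3.2 gives, conditionally on $k$,
$$\prod_uE[g_u^{-Q}]\le\exp\big(CM_0K^{-1/p}\mu(k)\big).$$
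Choose $K$ with $CM_0K^{-1/p}\le\varepsilon/4$, and then require $Q\beta K\le\varepsilon/4$. We obtain
$$e^{Q\beta t}\prod_uE[g_u^{-Q}]\le Ce^{\varepsilon\mu(k)/2}.\tag{8}$$
Consequently, (6) yields
$$E\|B_v\|^Q\le2^Q\|\rho\|^Q+C\delta^pM_0\,E\big[(\xi+1)^Q(K\mu(\xi)+4)^{2Q}e^{\varepsilon\mu(\xi)/2}\big].$$
The last expectation is finite by (4). So the right side is at most $M_0$ for small $\beta$, uniformly in the depth. The second bound follows from (7) and (8) by induction on $d$. ∎

**Theorem 3.4.** For every recovery law satisfying (4), conclusion 1 of Theorem 2.4 holds.

*Proof.* **The tree.** On a truncated tree with root $o$, the on-process is extinct at each point $z\ge2$ of $Z_o$. Its mean extinction time is therefore at most $2M_0^{1/Q}$. Every hit results from a finite sequence of hits, so monotone convergence gives the same bound on $\mathcal T$.

**Neighborhoods in the network.** With probability tending to one, the degrees satisfy
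$$\sum_id_i\ge cn,\qquad\sum_i(d_i+1)e^{\varepsilon\mu(d_i)/2}\le Cn.$$
Condition on such degrees. By a union bound over the seeds, it suffices to show that the on-process from one uniformly chosen seed $o$ is alive at time $n^2$ with probability $O(n^{-3/2})$.

Let $h=\lfloor c_2\log n\rfloor$, with $c_2$ small. Explore breadth-first from $o$, pairing all half-edges of nodes of depth less than $2h$. As long as at most $n^{1/8}$ half-edges have been seen, each new node, including $o$, has degree at least $k$ with conditional probability at most $\min(1,Ce^{-\varepsilon\mu(k)/2})$. So the exploration tree embeds in a Galton–Watson tree $\mathcal T'$ with this offspring tail. Proposition 3.3 applies to $\mathcal T'$ with a smaller $\varepsilon$.

Let $\Sigma$ count the nodes of $\mathcal T'$ of depth at most $2h+1$. Minkowski's inequality gives $E\Sigma^{16}\le C^h\le n^{1/2}$, so $P(\Sigma>n^{1/8})\le n^{-3/2}$. Before that size is reached, each pairing closes a cycle with probability $O(n^{-7/8})$. Two such pairings therefore have probability $O(n^{-3/2})$. Hence we may assume that the explored graph is a subtree of $\mathcal T'$ with at most one extra edge $xy$.

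If there is no extra edge, or it has an endpoint of depth greater than $h$, set $x=y=o$. Let the *core* be the union of the tree paths from $o$ to $x$ and to $y$. Until it hits a node $h$ generations below the core, the on-process is dominated by the one on $\mathcal T'+xy$, truncated at depth $2h$.

**Emptying the core.** Fix $\mathcal T'$, $x$ and $y$. Use together the sets $C_v$ and $M_v$ of all core nodes $v$, and the sets $1+Z_u^{(-1)}$ of their children $u$ outside the core, with the windows defined above. Let $\Pi$ be the product of the reciprocals of all their constants, and let $\sigma$ be the first good time greater than $1$.

No core node has a mark in $[\sigma-1,\sigma]$. Together with (5), this shows that no core node is hit in that interval. So all nodes are off at $\sigma$. Lemma 2.5(a) gives $EN_u\le2\Pi g_u$. Adding the deterministic set $\{0,1,2,\dots\}$ to the system, it also gives $E\sigma\le2\Pi$. The probability of lasting until $n^2$, or of reaching $h$ generations below the core, is thus at most
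$$2\Pi n^{-2}+2\sum_u\Pi g_u\,e_u(h-1).$$

Sum this over all $x,y$ of depth at most $h$, and average over $\mathcal T'$. Given the offspring numbers in the core, the subtrees outside it are independent. By (8), a core node with $k$ children contributes a factor at most $Ce^{\varepsilon\mu(k)/2}$. It offers at most $(k+1)^3$ choices of children leading to $x$, $y$ and $u$. The product of these two factors has finite mean. The core has at most $2h+1$ nodes and at most $(h+1)^3$ shapes. The total is therefore at most
$$C_3^h\big(n^{-2}+(C_1\delta)^{h-1}\big),$$
with $C_3$ independent of $\beta<\beta_1$. Choose $c_2$ so that also $C_3^h\le n^{1/2}$. Then choose $\beta_0$ so that $(C_1\delta)^{h-1}\le n^{-2}$ for large $n$. ∎

## IV. Networks without an Extinction Phase

Fix any $\beta>0$ and assume (1), with the time unit chosen so that $a=2/3$. Constants may now depend on $\beta$. Since the process is not monotone, we cannot discard the part of the network that we do not use. We construct instead independent coins that force transmissions regardless of what happens elsewhere.

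Take any tree contained in the network, and divide its nodes into even and odd by depth. Put $W_n=(n+\frac23,n+1)$. *Round* $j$ is the interval $[2j,2j+2)$. An even node *receives* in round $j$ if a neighbor broadcasts in $W_{2j}$. It *fires* in round $j$ if it broadcasts in $W_{2j+1}$. Even seeds count as receiving in round $0$.

**Proposition 4.1.** There is $\theta\in(0,1)$ such that the process can be coupled with independent Bernoulli($\theta$) coins $J_{v,j}$ having these properties.

- If an even node $x$ receives in round $j$ and $J_{x,j}=1$, then $x$ fires in round $j$.
- If $x$ fires in round $j$ and an odd neighbor $y$ has $J_{y,j}=1$, then all even neighbors of $y$ receive in round $j+1$.

*Proof.* Let $n=2j$ for even $v$ and $n=2j+1$ for odd $v$. At time $n$, redraw the remaining infection time $R^*$ of $v$ from its law given the current age, with $R^*=0$ if $v$ is susceptible. Also redraw its future recovery times $R_1,R_2,\dots$. At time $n+1$, redraw the future of its clock given the current phase. These operations preserve the law of the process.

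By (1), the event $\{R^*>2\}\cup\{R^*\le\frac23,\ R_1>2\}$ has conditional probability bounded below. On this event, if a neighbor broadcasts in $W_n$, a single infection of $v$ covers $[n+1,n+2]$. For a seed at time $0$, use the event $\{R^*>2\}$ alone. Also, from every phase at time $n+1$, the clock rings in $W_{n+1}$ with positive probability.

Thin these recovery and clock events so that each has conditional probability exactly $\sqrt\theta$. If no clock is running, toss an independent coin instead. The conditional probabilities do not depend on the past, so the resulting recovery coins and clock coins are all independent. Let $J_{v,j}$ be the product of the two. ∎

Fix $\varepsilon_0\in(0,\theta/4)$ with $4\varepsilon_0\log(1/\theta)<\theta/30$. For a large integer $t$, group the rounds into *blocks* of $t$ rounds, and put $w=\lceil\varepsilon_0t\rceil$. An even node is *active* in a block if it fires in at least $w$ of its rounds.

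**Definition 4.2.** A *$t$-reservoir* is a finite tree with an even root $x$, together with events $\mathcal E_b$ of probability at least $1-e^{-t}$. Each $\mathcal E_b$ is an increasing function of the coins of the non-root nodes in blocks $b$ and $b+1$. On $\mathcal E_b$, if $x$ is active in block $b$, it receives in every round of block $b+1$.

A *chain of length $V\ge1$* consists of disjoint $t$-reservoirs with roots $x_0,\dots,x_V$, consecutive roots being joined by paths of even length at most $2w$. The interiors of these paths avoid each other and the reservoirs.

In Lemma 4.4(b), the leaves of a reservoir will carry a different family of independent recovery coins. The next proof applies to that case unchanged.

**Lemma 4.3.** For every large $t$ there is $c_1>0$ such that all chains have the following properties.

(a) If $j\le j'\le j+2^V$, there is an increasing event of probability at least $c_1$ on which $x_0$ fires in round $j'$ whenever it receives in round $j$. This event depends only on coins of the chain in rounds $j,\dots,j'$.

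(b) If all nodes are seeds, then $P(\tau\ge2^V)\to1$ as $V\to\infty$, uniformly over the chain and the surrounding network.

*Proof.* Suppose that $x_i$ receives in every round of a block. It is active there if at least $w$ of its own coins equal one, which fails with probability at most $e^{-\theta t/8}$.

Moreover, a neighboring root becomes active in this block if at most $4w$ specified coins equal one. At most $2w$ of them carry the infection along the path. Another $2w$ pass it back and forth between that root and the adjacent path node. Call this event an *activation*. Its probability is at least $\theta^{4w}\ge e^{-\theta t/30}$.

Put $\Lambda=\lceil e^{\theta t/16}\rceil$. For $i+l$ even, declare the bond $(i,l)\to(i\pm1,l+1)$ open if both of the following hold.

- For each $b\in[l\Lambda,(l+1)\Lambda)$, both reservoirs satisfy $\mathcal E_b$, and both roots have at least $w$ coins equal to one in block $b+1$.
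- An activation from $x_i$ to $x_{i\pm1}$ occurs in one of these blocks $b+1$.

An open bond carries activity from $x_i$ in block $l\Lambda$ to $x_{i\pm1}$ in block $(l+1)\Lambda$. Each bond shares coins with a bounded number of others. It is closed with probability at most
$$4\Lambda e^{-\theta t/8}+(1-e^{-\theta t/30})^\Lambda,$$
which tends to zero as $t\to\infty$.

Consider the box $[0,V]\times[0,H]$, with $H\le2^V$ even. If no open path leads from $(0,0)$ to $(0,H)$, planar duality gives a self-avoiding dual path from the left side to another side, each of whose rightward steps crosses a closed bond. At least half of its steps are rightward. There are at most $4^l$ dual paths of length $l$ from a given site. So, for large $t$, a given site starts such a path of length at least $l$ with probability at most $16^{-l}$. Hence
$$P\big((0,0)\not\to(0,H)\big)\le\sum_{0<s<H}16^{-\min(s,H-s,V)}\le\tfrac12.$$

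For (a), take the first and last blocks that lie within rounds $j,\dots,j'$ and have index divisible by $2\Lambda$. Require an open path between the corresponding sites on the left side. Require also that the coins of $x_0$ and of its adjacent path node equal one from round $j$ through the first block, and from the last block through round $j'$. If there are fewer than two such blocks, impose this for all rounds $j,\dots,j'$. The number of prescribed coins is bounded in terms of $t$, so Harris's inequality gives (a).

For (b), each $x_i$ with $i<V$ is active in block $0$ if its coins and those of the next path node equal one in the first $w$ rounds. These events are independent of each other and of the bonds. Fix $l$. With probability tending to one, they hold for all $i\in[i_0,i_0+l]$, for some even $i_0\le V/2$.

Use these sites as sources in $[i_0,V]\times[0,2^V]$. A dual path separating them from the top runs from the left side either to the right side or to the bottom beyond the sources. This has probability at most $2^V16^{-V/2}+\sum_s16^{-\max(s,l)}$. Let $V\to\infty$ and then $l\to\infty$. ∎

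**Lemma 4.4.** Let $\xi$ be unbounded. For every large $t$ there are a $t$-reservoir and an integer $k(t)$ with the following property. Given that the root of $\mathcal T$ has more than $k(t)$ children, the root and the subtrees of its first $k(t)$ children contain a rooted copy of the reservoir with probability at least $1/2$. One can take

(a) $k(t)=\lceil t^C\rceil$;

(b) $k(t)=\lceil C/P(R>t)\rceil$, under Assumption 2.3.

*Proof.* (a) Fix $t_0$ for which Lemma 4.3 holds. Attach $k_0$ paths of length two to a root. Suppose that all coins on one of these paths equal one during two consecutive $t_0$-blocks. Once the root has fired in these blocks, it receives in each of their later rounds. So this tree is a $t_0$-reservoir when $(1-\theta^{4t_0})^{k_0}\le e^{-t_0}$.

Form a chain of these reservoirs, of length $V=\lceil\log_22t\rceil$, using joining paths of length two. A *trap* is such a chain together with an odd node $y$ adjacent to $x_0$. Join a new root $x$ to the nodes $y$ of $\lceil C_4t\rceil$ disjoint traps.

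Let $j<j'$ be rounds in two consecutive $t$-blocks. For a given trap, require $J_{y,j}=J_{y,j'-1}=1$. If $j'>j+1$, require also the event of Lemma 4.3(a) for the rounds $j+1$ and $j'-1$. These requirements hold with probability at least $\theta^2c_1$, independently for different traps. When they hold, firing of $x$ in round $j$ makes $x$ receive in round $j'$.

The probability that some pair $j,j'$ is served by no trap is at most $4t^2(1-\theta^2c_1)^{C_4t}$. This is at most $e^{-t}$ for large $C_4$, so we have a $t$-reservoir.

A trap has $O(\log t)$ nodes, each with at most $k_0+1$ children. A child of the root of $\mathcal T$ therefore roots a trap with probability at least $P(\xi>k_0)^{C\log t}$, which is a power of $t$. Polynomially many children suffice.

(b) Take a star with $k(t)$ leaves. The leaves keep their clock coins, but we change their recovery coins. Half of them redraw $R^*,R_1,R_2,\dots$ only at the start of even blocks, and the others only at the start of odd blocks.

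Call a draw successful if $R^*>4t$, or if $R^*\le w/4$ and some $i\le w/(4(ER+2))$ satisfies
$$R_i>4t,\qquad\sum_{l<i}(R_l+2)\le w/2.\tag{9}$$
Suppose that the root is active in the block that starts with a successful draw. An infection of length $s$ meets at most $s+2$ of the intervals $W_n$. So in case (9), the old infection and the first $i-1$ new ones cannot cover all $w$ firings, and the $i$th new infection begins in this block. In both cases a single infection of the leaf covers the whole next block.

The events (9) are disjoint for different $i$. By Markov's inequality, each has probability at least $P(R>4t)/2$. If $P(R^*\le w/4)\ge1/2$, success thus has probability at least $ctP(R>t)$. Otherwise it has probability at least
$$\tfrac12\inf_{s\ge0}\frac{P(R>s+4t)}{P(R>s+w/4)}\ge c,$$
by regular variation. Since $tP(R>t)\to0$, we can thin success in both cases to an independent coin of probability $ctP(R>t)$.

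Choose $C_5$ with $t(1-\theta)^{C_5t}\le e^{-t}/2$. If the constant in $k(t)$ is large, at least $C_5t$ leaves succeed in a given block with probability at least $1-e^{-t}/2$. Their clock coins then make the root receive in every round of the next block, except with probability $e^{-t}/2$. ∎

**Theorem 4.5.** Conclusion 2 of Theorem 2.4 holds in each of the following cases.

(a) $R$ satisfies (1), and $E\exp(\xi^\varepsilon)=\infty$ for all $\varepsilon>0$.

(b) Assumption 2.3 holds, and $E\exp(\varepsilon m(\xi))=\infty$ for all $\varepsilon>0$.

*Proof.* Take $k(t)$ from the corresponding part of Lemma 4.4. There are arbitrarily large $t$ with
$$\tfrac12\,\nu^{2w-1}P(\xi>k(t))>1.\tag{10}$$
Otherwise $P(\xi>k(t))\le Ce^{-ct}$ for all large $t$. In case (a), this gives $\xi$ a stretched-exponential moment. In case (b), Karamata's theorem gives $m(k(t))\le t+k(t)E(R-t)^+\le Ct$, so $m(\xi)$ would have an exponential moment. Fix a large $t$ satisfying (10).

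**The tree.** Call a node a *hub* if it has more than $k(t)$ children and roots the reservoir through the first $k(t)$ of them. Its *successors* are the hubs $2w$ generations below it that descend from its last child. Successors form a branching process, which is supercritical by (10). Thus the root starts an infinite chain with positive probability.

On almost every infinite tree the generation sizes diverge, so some node $x_0$ of even depth starts an infinite chain. Finitely many coins carry the infection from the root to $x_0$. Lemma 4.3(a), with $V$ arbitrarily large, then bounds $P(\tau>s)$ below uniformly in $s$.

**The network.** By Lemma 4.3(b), it suffices to find a chain of length at least $cn$ with probability tending to one. Keep a last-in-first-out stack containing the last half-edges of the hubs found so far.

At each step, remove the top half-edge. If the stack is empty, use a half-edge of an undiscovered node. Explore from it $2w$ generations, and then further to the depth of the reservoir, leaving unpaired the last half-edge of each node in generation $2w$. Never expand a node of degree above a constant $\Delta$. Push the last half-edges of the hubs found in generation $2w$. If a pairing meets a previously discovered node, abandon the step and remove the half-edge met from the stack if it is there.

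For large $\Delta$, the same step in a Galton–Watson tree finds more than one hub on average, by (10) and monotone convergence. Each step discovers a bounded number of nodes. By uniform integrability of the degrees, the nodes discovered in $c_3n$ steps carry an arbitrarily small fraction of all half-edges when $c_3$ is small. During these steps, the conditional law of each step is therefore as close as we wish, in total variation, to its Galton–Watson version.

It follows that the stack height has bounded increments with conditional mean at least some $c>0$. By Azuma's inequality, it is at least $cc_3n/2$ after $c_3n$ steps, with probability tending to one. All entries of the stack come from steps on a single line of descent, and each step supplies boundedly many. The hubs on this line form a chain of length proportional to $n$. ∎

*Proof of Theorem 2.4.* Under Assumption 2.2, we have $m(k)\le(kE[R^{1/\gamma}])^\gamma$ for every $\gamma\in(0,1)$. So (2) is equivalent to $E\exp(\xi^\gamma)<\infty$ for some $\gamma\in(0,1)$. Apply Theorem 3.4 with $\mu(y)=y^\gamma$, or Theorem 4.5(a).

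Under Assumption 2.3, let $b(k)=\inf\{t:P(R>t)\le1/k\}$, which is regularly varying with index $1/\alpha$. For large $k$, Karamata's theorem gives
$$(1-e^{-1})\,b(k)\le m(k)\le b(k)+kE(R-b(k))^+\le Cb(k).$$
So $m$ lies within constant factors of a gauge, and (2) is equivalent to $E\exp(\varepsilon m(\xi))<\infty$ for some $\varepsilon>0$. Apply Theorem 3.4 or Theorem 4.5(b). ∎

## V. Examples

Let $P(\xi>k)$ be of order $\exp(-k^\gamma)$. The first row below is due to [4], [5], and the others follow from Theorem 2.4.

| Transmissions | Recovery law | Extinction phase exists |
|---|---|---|
| Independent edges, exponential | Exponential | if and only if $\gamma\ge1$ |
| Phase-type broadcasts | Phase-type, Weibull or lognormal | for every $\gamma>0$ |
| Phase-type broadcasts | Pareto with index $\alpha>1$ | if and only if $\gamma\ge1/\alpha$ |

With exponential times, the first two processes have the same single-node infection rates and the same spectral bound. For $\gamma<1$, only the broadcast process has an extinction phase.

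For $\gamma<1/\alpha$, the process with Pareto recovery has no extinction phase. Every phase-type fit of that recovery law gives a process that has one, however accurate the fit and even if the means agree. The density of phase-type laws therefore does not suffice to decide this question.

For power-law degrees with finite variance, and for lognormal degrees, (2) fails for every recovery law covered by the theorem. Thus the positive threshold seen in the simulations of [7] does not persist in the large-network limit of the configuration model.

## VI. Conclusion

For SIS processes with phase-type broadcasts on sparse random networks, we have found a necessary and sufficient condition for an extinction phase under Assumption 2.2 or 2.3. The sufficient condition of Theorem 3.4 applies to any recovery law. A matching necessary condition remains open for deterministic recovery times and for irregular heavy tails. We have not determined the largest possible $\beta_0$, nor optimized the bound $n^2$.
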